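# The exact nonlinearity condition for uniform optimal error bounds in Tikhonov regularization of holomorphic ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the weakest nonlinearity condition under which Tikhonov regularization of a weakly continuous holomorphic operator between complex Hilbert spaces obeys the a priori error bounds of the linear theory, uniformly near a given point. The bound $M(\|\omega\|\delta)^{1/2}$ holds, with one constant for all nearby solutions and initial guesses and for source elements $\omega$ of any size, if and only if the Taylor remainder is locally the sum of a range invariance term and a tangential cone term. Under this condition, with or without holomorphy, the a posteriori rule of Scherzer, Engl and Kunisch is well defined for close initial guesses and satisfies the oracle inequality of the linearized problem. For holomorphic operators, this one uniform bound therefore forces all optimal Hölder rates up to $\delta^{2/3}$. Examples show that the exponent $1/2$ cannot be lowered and that real analyticity cannot replace holomorphy in the characterization.

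**Keywords** Nonlinear ill-posed problems · Tikhonov regularization · A posteriori parameter choice · Converse results

**Mathematics Subject Classification** 65J20 · 47J06 · 46G20

## 1 Introduction

Argyros, Cho, George and Xiao [1] sought to weaken the hypotheses under which an a posteriori parameter choice is order optimal for the nonlinear ill-posed equation
$$F(x)=y. \tag{1.1}$$
We ask how far such hypotheses can be weakened. Throughout, $X$ and $Y$ are Hilbert spaces, $D(F)\subseteq X$ is weakly sequentially closed, and $F:D(F)\to Y$ is weakly sequentially continuous. We write $\hat x$ for a solution of (1.1), and the data satisfy $\|y^\delta-y\|\le\delta$. Given an initial guess $x_0$, let $x_\alpha^\delta$ be a minimizer over $D(F)$ of
$$J_\alpha(x)=\|x-x_0\|^2+\alpha^{-1}\|F(x)-y^\delta\|^2. \tag{1.2}$$
When $y^\delta=y$ we write $x_\alpha$. The following rule is due to Raus [14] and Gfrerer [5] for linear problems, and to Scherzer, Engl and Kunisch [16] for nonlinear ones.

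**Rule 1** Fix $c>1$.

1. If $\|F(x_0)-y^\delta\|^2\le c\delta^2$, put $\alpha(\delta)=\infty$ and $x^\delta_\infty=x_0$.
2. Otherwise let $\alpha(\delta)$ be any solution of
$$f(\alpha):=\alpha\big\|(\alpha I+F'(x_\alpha^\delta)F'(x_\alpha^\delta)^*)^{-1/2}(F(x_\alpha^\delta)-y^\delta)\big\|^2=c\delta^2. \tag{1.3}$$

Put $A=F'(\hat x)$ and consider the source condition
$$x_0-\hat x=(A^*A)^{\nu/2}\omega,\qquad 0<\nu\le2. \tag{1.4}$$
Jin and Hou [11] obtained the rate $\delta^{\nu/(\nu+1)}$ for Rule 1 when $x_0$ is close to $\hat x$ and the following range invariance condition holds.

**Assumption 1.1** For $x,z$ in a ball and $h\in X$, one can write $(F'(z)-F'(x))h=F'(x)k$ with $\|k\|\le K_0\|z-x\|\|h\|$.

Other sufficient conditions for the rule appear in [9, 16, 17], and center-type conditions in [1]. Related analyses of (1.2) are [3, 8, 10]. Most structural conditions in use are versions of range invariance or of the tangential cone condition [6]; see the discussion in [12]. Known converse theorems, such as [13], recover the smoothness of the solution from a rate. We shall recover the structure of the operator. Write
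$$E(z,x)=F(z)-F(x)-F'(x)(z-x).$$

**Assumption 1.2** The operator $F$ is continuously differentiable on an open ball $U\subseteq D(F)$, and there is $K$ such that, for all $x,z\in U$,
$$E(z,x)=F'(x)k+r\quad\text{with}\quad\|k\|\le K\|z-x\|^2,\quad\|r\|\le K\|z-x\|\,\|F(z)-F(x)\|. \tag{1.5}$$

Assumption 1.1 gives (1.5) with $r=0$. The case $k=0$ is the Lipschitz form of the tangential cone condition.

**Definition 1.3** The *uniform bound of order $\nu$* holds on a ball $U$ if there is $M\ge1$ with the following property. For all $\hat x,x_0\in U$ and $\omega\in X$ satisfying (1.4), and all $\alpha>0$, some minimizer for the exact data $F(\hat x)$ satisfies
$$\|x_\alpha-\hat x\|\le M\|\omega\|\alpha^{\nu/2}. \tag{1.6}$$

This is the special case $y^\delta=y$ of the usual estimate
$$\|x^\delta_\alpha-\hat x\|\le M\|\omega\|^{1/(\nu+1)}\delta^{\nu/(\nu+1)}\quad\text{for }\alpha=(\delta/\|\omega\|)^{2/(\nu+1)}.$$

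We prove the following.

1. Under Assumption 1.2, and for $x_0$ close to $\hat x$, Rule 1 is well defined and satisfies the oracle inequality of the linearized problem (Theorem 2.3).
2. If $F$ is holomorphic, the uniform bound of a single order $\nu\in[1,2]$ is locally equivalent to Assumption 1.2 (Theorem 3.4). It therefore implies the bounds of all orders in $(0,2]$ and the optimality of Rule 1.
3. This equivalence fails for every $\nu<1$, even for injective polynomial operators. It also fails for real analytic operators (Examples 4.1 and 4.2).

**Remark 1.4** Uniformity is essential in Definition 1.3. If $F'$ is Lipschitz and $\|\omega\|$ is small, (1.6) with $\nu=1$ needs no structural condition [3]. As in the linear theory, we allow $\omega$ of any size, and only $\|x_0-\hat x\|$ is restricted. We also require (1.6) for every pair satisfying (1.4), without presupposing that $\hat x$ is the solution nearest to $x_0$. For injective $F$ this makes no difference. The converse starts from (1.6); we do not claim that optimality of Rule 1 alone implies (1.5).

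**Remark 1.5** For holomorphic $F$, the first center-type condition of [1] implies Assumption 1.1 near $x_0$. Indeed, $S(x)=F'(x_0)^\dagger(F'(x)-F'(x_0))$ is then bounded and holomorphic, hence locally Lipschitz, and $F'(x)=F'(x_0)(I+S(x))$. For general real operators we do not claim to cover the hypotheses of [1].

Both terms of (1.5) occur in a standard identification problem.

**Example 1.6** Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain. Take the real spaces $X=H^s(\Omega)$, $s>n/2$, and $Y=H_0^1(\Omega)$. For fixed $g\in H^{-1}(\Omega)$, let $F(x)=u$ solve $-\operatorname{div}(e^x\nabla u)=g$. Put $d=F(z)-F(x)$ and $h=e^{z-x}-1$. Then
$$\int e^x\nabla d\cdot\nabla\phi=-\int e^xh\nabla u\cdot\nabla\phi-\int e^xh\nabla d\cdot\nabla\phi,\qquad\phi\in H_0^1(\Omega).$$
Thus $d=F'(x)h+r$, where $\|r\|\le C\|h\|_\infty\|d\|$ for $x$ in a bounded set. Since $X$ is an algebra, (1.5) holds on every ball with $k=h-(z-x)$. No lower bound on $|\nabla u|$ is needed.

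Section 2 proves sufficiency, Sect. 3 proves necessity, and Sect. 4 contains the remaining examples.

## 2 Error analysis

Let $G(x)=(x,F(x))$, and give $X\times Y$ the norms $\|(h,v)\|_\alpha^2=\|h\|^2+\|v\|^2/\alpha$. For $v\in Y$ put $|v|_{x,\alpha}=\|(\alpha I+F'(x)F'(x)^*)^{-1/2}v\|$. Then
$$|v|_{x,\alpha}=\min_{v=F'(x)k+r}\|(k,r)\|_\alpha=\max\big\{|\langle p,v\rangle|:\ \|F'(x)^*p\|^2+\alpha\|p\|^2\le1\big\}. \tag{2.1}$$
Assumption 1.2 implies
$$|\langle p,E(z,x)\rangle|\le K\|z-x\|\big(\|F'(x)^*p\|\|z-x\|+\|p\|\|F(z)-F(x)\|\big), \tag{2.2}$$
$$|E(z,x)|_{x,\alpha}\le K\|z-x\|\,\|G(z)-G(x)\|_\alpha. \tag{2.3}$$

In the rest of this section complex spaces are regarded as real ones. Fix $\eta\in(0,1/8]$ with $(1+5\eta)(1+20\eta)<\sqrt c$. We suppose that
$$\text{Assumption 1.2 holds on }U=B(x_0,2\rho),\qquad K\rho\le\eta,\qquad\|\hat x-x_0\|\le\eta\rho. \tag{2.4}$$

**Lemma 2.1** *If $x\in B(x_0,\rho)$ and $\|v\|\le\rho\sqrt\alpha$, there is $z\in U$ with*
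$$\|G(z)-G(x)-(0,v)\|_\alpha\le2|v|_{x,\alpha}.$$

*Proof* For $0<t\le1$ let $\phi(t)=\min_z\|G(z)-G(x)-(0,tv)\|_\alpha^2$. This function is Lipschitz and $\phi(t)\le t^2\rho^2$, so a minimizer $z_t$ lies in $U$. Put $q=(F(x)+tv-F(z_t))/\alpha$. Then
$$F'(z_t)^*q=z_t-x,\qquad\phi=\|z_t-x\|^2+\alpha\|q\|^2.$$
Wherever $\phi$ is differentiable,
$$\tfrac12t\phi'=t\langle q,v\rangle=\phi-\langle q,E(x,z_t)\rangle.$$
By (2.2),
$$|\langle q,E(x,z_t)\rangle|\le K\|z_t-x\|(\phi+t\|v\|\|q\|)\le\tfrac32\eta t\phi.$$
Hence $(\phi/t^2)'\le3\eta\phi/t^2$ almost everywhere. Testing with $z=x+th$ and using (2.1) gives $\limsup_{t\to0}\phi/t^2\le|v|^2_{x,\alpha}$. Thus $\phi(1)\le e^{3\eta}|v|_{x,\alpha}^2$. □

**Lemma 2.2** *Let $x\in U$, $\beta>0$ and $q\in Y$ satisfy $\|F'(x)^*q\|\le\rho$ and $\sqrt\beta\|q\|\le\rho$. Put*
$$v=y^\delta-F(x)-\beta q,\qquad\lambda=\|x-x_0-F'(x)^*q\|+K\|q\|\|v\|,$$
*and $m(u)=\|G(u)-G(x)-(0,v)\|_\beta$. There is a constant $J_0$ such that*
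$$|J_\beta(u)-J_0-m(u)^2|\le4\eta\,m(u)^2+2\lambda m(u),\qquad u\in U. \tag{2.5}$$
*If $u,z\in U$ and $J_\beta(u)\le J_\beta(z)$, then*
$$m(u)\le(1+16\eta)m(z)+4\lambda. \tag{2.6}$$

*Proof* Expanding the squares gives
$$J_\beta(u)=J_0+m(u)^2+2\langle x-x_0-F'(x)^*q,u-x\rangle-2\langle q,E(u,x)\rangle.$$
We have $\|u-x\|\le m(u)$ and $\|q\|\|F(u)-F(x)\|\le\rho m(u)+\|q\|\|v\|$, so (2.2) yields (2.5). If $J_\beta(u)\le J_\beta(z)$, then (2.5) gives
$$m(u)-m(z)\le4\eta(m(u)+m(z))+2\lambda,$$
which implies (2.6). □

The approximation error of the linearized problem is
$$b(\alpha)=\|\alpha(\alpha I+A^*A)^{-1}(\hat x-x_0)\|.$$

**Theorem 2.3** *Suppose that (2.4) holds. For all $\delta\ge0$ and $\alpha>0$, every minimizer satisfies*
$$\|x_\alpha^\delta-\hat x\|\le14\,b(\alpha)+4\delta/\sqrt\alpha. \tag{2.7}$$
*Let $\delta>0$ and $\alpha_0=2\delta^2/\rho^2$. The minimizer is unique for $\alpha\ge\alpha_0$. Rule 1 yields at least one parameter. Each such parameter exceeds $\alpha_0$ and satisfies*
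$$\|x^\delta_{\alpha(\delta)}-\hat x\|\le C\inf_{\beta>0}\Big(b(\beta)+\frac\delta{\sqrt\beta}\Big), \tag{2.8}$$
*where $C$ depends only on $c$ and $\eta$. In particular, under (1.4) this error is at most $2C\|\omega\|^{1/(\nu+1)}\delta^{\nu/(\nu+1)}$.*

*Proof* *Step 1: the rule is well defined.* For $\alpha\ge\alpha_0$ we have $J_\alpha(\hat x)<\rho^2$. A minimizer $x$ therefore lies in $B(x_0,\rho)$, and $p=(y^\delta-F(x))/\alpha$ satisfies
$$F'(x)^*p=x-x_0,\qquad\|F'(x)^*p\|^2+\alpha\|p\|^2<\rho^2. \tag{2.9}$$
Taking $q=p$ and $\beta=\alpha$ in (2.5) gives
$$J_\alpha(u)-J_\alpha(x)\ge\tfrac12\|G(u)-G(x)\|_\alpha^2,\qquad u\in U.$$
This proves uniqueness. It also proves continuity in $\alpha$, because $J_\alpha(x_\beta^\delta)\le\max(\alpha/\beta,\beta/\alpha)^2J_\alpha(x_\alpha^\delta)$. So $f$ is continuous on $[\alpha_0,\infty)$.

For $\alpha\le\alpha_0$ and any minimizer,
$$f(\alpha)\le\alpha J_\alpha(\hat x)\le(1+2\eta^2)\delta^2<c\delta^2.$$
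As $\alpha\to\infty$ we have $x^\delta_\alpha\to x_0$ and $f(\alpha)\to\|F(x_0)-y^\delta\|^2$. In the second case of Rule 1 a root therefore exists, and all roots exceed $\alpha_0$.

*Step 2: proof of (2.7).* Put $\varepsilon=\delta/\sqrt\alpha$ and $b=b(\alpha)$, with $\alpha_0=0$ if $\delta=0$. If $\alpha<\alpha_0$, then $J_\alpha(x_\alpha^\delta)\le J_\alpha(\hat x)$ bounds the error by $\varepsilon+2\eta\rho\le2\varepsilon$.

Let $\alpha\ge\alpha_0$ and $u=x_\alpha^\delta$. Put
$$w=(\alpha I+AA^*)^{-1}A(\hat x-x_0),\qquad h=\hat x-x_0-A^*w.$$
Then $\|h\|=b$ and $Ah=\alpha w$. Each of $b$, $\|A^*w\|$ and $\sqrt\alpha\|w\|$ is at most $\eta\rho$. It follows that $|\alpha w|_{\hat x,\alpha}\le b$ and $\alpha\|w\|^2=\langle h,A^*w\rangle\le\rho b$. Lemma 2.1 gives $z\in U$ with
$$\|G(z)-G(\hat x)+(0,\alpha w)\|_\alpha\le2b. \tag{2.10}$$
Apply Lemma 2.2 with $x=\hat x$, $q=w$ and $\beta=\alpha$. Here $v=y^\delta-y-\alpha w$, $\lambda\le2b+\eta\varepsilon$ and $m(z)\le\varepsilon+2b$. Hence
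$$m(u)=\|(u-\hat x,\,F(u)-y^\delta+\alpha w)\|_\alpha\le(1+20\eta)\varepsilon+14b, \tag{2.11}$$
which gives (2.7).

*Step 3: comparison with larger parameters.* Let $\alpha$ be a root of (1.3), and keep the notation of Step 2. We have
$$\alpha w=\big[\alpha w+F(z)-y-F'(u)(z-\hat x)\big]-E(z,u)+E(\hat x,u).$$
By (2.1) and (2.10), the bracket has $|\cdot|_{u,\alpha}$-norm at most $2b$. Also $\|G(\hat x)-G(u)\|_\alpha\le2\rho$ and $\|G(z)-G(u)\|_\alpha\le3\rho$. So (2.3) gives
$$|\alpha w|_{u,\alpha}\le2b+3\eta(m(u)+2b)+2\eta m(u)\le3b+5\eta m(u).$$
Consequently
$$\sqrt c\,\varepsilon=|F(u)-y^\delta|_{u,\alpha}\le(1+5\eta)m(u)+3b.$$
By (2.11) and the choice of $\eta$, we get $\varepsilon\le Cb$. Since $b$ is nondecreasing, (2.7) gives $\|u-\hat x\|\le Cb(\beta)$ for all $\beta\ge\alpha$.

*Step 4: comparison with smaller parameters.* Let $\alpha$ be a root and $\alpha_0\le\beta\le\alpha$. Apply Lemma 2.2 with $x=x_\alpha^\delta$ and $q=p$ from (2.9). Then $v=(\alpha-\beta)p$, and
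$$|v|_{x,\alpha}\le|\alpha p|_{x,\alpha}=\sqrt c\,\delta/\sqrt\alpha,\qquad\|p\|\|v\|\le\langle p,\alpha p\rangle\le\rho|\alpha p|_{x,\alpha}.$$
Thus $\lambda\le\eta\sqrt c\,\delta/\sqrt\beta$. Since $\|\cdot\|_\beta\le\sqrt{\alpha/\beta}\,\|\cdot\|_\alpha$, Lemma 2.1 with parameter $\alpha$ gives $z$ with $m(z)\le2\sqrt c\,\delta/\sqrt\beta$. By (2.6),
$$\|x_\beta^\delta-x_\alpha^\delta\|\le7\sqrt c\,\delta/\sqrt\beta.$$
Together with (2.7) at $\beta$, this is the required estimate. For $\beta<\alpha_0$ we use $\|x_\alpha^\delta-\hat x\|\le2\rho\le3\delta/\sqrt\beta$.

Finally, if $\alpha(\delta)=\infty$, then $\|x_\beta^\delta-x_0\|^2\le J_\beta(x_0)\le c\delta^2/\beta$ for every $\beta$, and (2.7) again gives (2.8). The last assertion follows from $b(\beta)\le\|\omega\|\beta^{\nu/2}$. □

## 3 Necessity of the nonlinearity condition

From now on $X$ and $Y$ are complex. The tangent space of the graph of $F$ at $G(x)$ is $T_x=\{(h,F'(x)h):h\in X\}$. By (2.1), the $\|\cdot\|_\alpha$-distance from $(h,v)$ to $T_x$ is $|v-F'(x)h|_{x,\alpha}$. The curvature of the graph in this norm is
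$$\kappa(x,\alpha)=\sup\big\{|F''(x)(h,h)|_{x,\alpha}:\ \|(h,F'(x)h)\|_\alpha\le1\big\}.$$
We shall show that (1.6) bounds $\kappa$ uniformly in $\alpha$.

Several ingredients are borrowed. Curvature conditions for least squares problems were studied by Chavent and Kunisch [2], and (3.2) below has the form of Federer's criterion for positive reach [4]. Rescaling to a Liouville theorem follows the method of Zalcman [18]. Treating Taylor coefficients as a probability distribution goes back to Rosenbloom [15].

**Lemma 3.1** *Let $F$ be holomorphic on $B(x,1)$, with $\kappa\le1$ on $B(x,1)\times[\alpha,\infty)$. Give $X\times Y$ the norm $\|\cdot\|_\alpha$. There is a holomorphic map $Z:\{\xi\in T_x:\|\xi\|_\alpha<1/3\}\to B(x,1)$ with $Z(0)=x$ and*
$$G(Z(\xi))=G(x)+\xi+g(\xi),\qquad g(\xi)\perp T_x,\qquad\|g'(\xi)\|\le3\|\xi\|_\alpha.$$
*For $\xi_1\in T_x$ and $h=Z'(\xi)\xi_1$,*
$$\|g''(\xi)(\xi_1,\xi_1)\|_\alpha\le\sqrt2\,|F''(Z(\xi))(h,h)|_{Z(\xi),\alpha}. \tag{3.1}$$
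*The range of $Z$ contains every $z$ with $\|G(z)-G(x)\|_\alpha<1/6$. For all $z\in D(F)$,*
$$|E(z,x)|_{x,\alpha}\le6\|G(z)-G(x)\|_\alpha^2. \tag{3.2}$$

*Proof* Let $\Phi(z)$ be the orthogonal projection of $G(z)-G(x)$ onto $T_x$. Since $\Phi'(x)$ is invertible, $\Phi$ has a local holomorphic inverse $Z$, and $g'(0)=0$.

For any local inverse, $T_{Z(\xi)}$ is the graph of $g'(\xi):T_x\to T_x^\perp$. So a vector in $T_x^\perp$ has norm at most $(1+\|g'\|^2)^{1/2}$ times its distance from $T_{Z(\xi)}$. By the chain rule, the distance of $g''(\xi)(\xi_1,\xi_1)$ from $T_{Z(\xi)}$ is $|F''(Z(\xi))(h,h)|_{Z(\xi),\alpha}$. As long as $\|g'\|\le1$, we obtain (3.1) and $\|Z'\|\le\sqrt2$, and by polarization $\|g''\|\le2^{3/2}<3$.

Along a ray of length less than $1/3$, it follows that $\|g'(\xi)\|\le3\|\xi\|_\alpha<1$ and $\|Z(\xi)-x\|<1/2$. At the end of any interval of continuation $Z$ has a limit. There $\Phi'$ is invertible, being a limit of operators with uniformly bounded inverses. Thus $Z$ continues along every such ray, and hence to the whole ball.

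Now let $d=\|G(z)-G(x)\|_\alpha<1/6$. For $\gamma\ge\alpha$ let $\ell(\gamma)$ be the infimum of the $\|\cdot\|_\gamma$-lengths of $G\circ\pi$ over $C^1$ paths $\pi$ from $x$ to $z$ in $B(x,1)$. Comparison of the norms shows that $\ell$ is continuous, and $\ell(\gamma)\to\|z-x\|<1/6$ as $\gamma\to\infty$.

Suppose $\ell(\gamma)<1/3$. Take a path of length less than $1/3$ and the maps $Z,\Phi$ belonging to $\gamma$. The set of $t$ with $\pi(t)=Z(\Phi(\pi(t)))$ is nonempty, open and closed. So $z=Z(\xi)$ with $\|\xi\|_\gamma\le d$, and the radial path gives $\ell(\gamma)\le\sqrt2d<1/4$.

Therefore $\ell$ omits $[1/4,1/3)$. It follows that $\ell(\alpha)<1/4$, and so $z=Z(\xi)$ for the parameter $\alpha$. In that case $|E(z,x)|_{x,\alpha}=\|g(\xi)\|_\alpha\le\frac32d^2$. If $d\ge1/6$, then $|E(z,x)|_{x,\alpha}\le d\le6d^2$. □

The next lemma is the only place where the error bound is used.

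**Lemma 3.2** *Let $\sigma\ge1$ and $\nu\in[1,2]$. Suppose that $F$ is holomorphic on $B(x,\sigma^2)$ and satisfies the uniform bound of order $\nu$ there, and that $\kappa\le1$ on $B(x,1)\times[1,\infty)$. Put $A=F'(x)$ and $[v]=\sigma|v|_{x,\sigma^2}$. Then, with $C_1$ depending only on $M$,*
$$[A(z-x)]\le C_1\sqrt{\log(2+\|z-x\|)}\ \|G(z)-G(x)\|_1\quad\text{if }\|z-x\|\le\sigma, \tag{3.3}$$
$$[F''(x)(h,h)]\le C_1\|h\|\,\|(h,Ah)\|_1. \tag{3.4}$$

*Proof* Put $d(z)=\|G(z)-G(x)\|_1$ and
$$\Theta(s)=\sup\{[A(z-x)]/d(z):\ z\in D(F),\ 0<\|z-x\|\le s\}.$$
By (2.1), $[v]\le\|v\|$ and $\Theta\le\sigma$. We first show that
$$\Theta(2s)^2\le\Theta(s)^2+16M^2,\qquad0<s\le\sigma. \tag{3.5}$$

Let $0<\|z-x\|\le2s$ and suppose $\theta=[A(z-x)]/d(z)>0$. By (2.1) there is $p$ with $\|p\|^2+\|A^*p\|^2/\sigma^2\le1$ and $\langle p,A(z-x)\rangle=\theta d(z)$. Set
$$\tau=d(z)/\theta,\qquad\zeta=\tau A^*p,\qquad a=M^2\tau^2/s^2.$$
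Let $\zeta_a$ be the part of $\zeta$ in the spectral subspace of $A^*A$ for $[a,\infty)$. Then $\|\zeta-\zeta_a\|\le\tau\sqrt a$.

Take $\hat x=x$, $\alpha=1+a$ and $x_0=x+\zeta_a/\alpha$. We have $\|x_0-x\|\le\tau\sigma/(2\sqrt a)<\sigma^2$. Since $\nu\ge1$, condition (1.4) holds with $\|\omega\|\le\tau a^{(1-\nu)/2}/\alpha$. Since $\nu\le2$, the uniform bound gives a minimizer $u$ with $\|u-x\|\le M\tau/\sqrt a=s$.

Consider
$$H(z')=2\operatorname{Re}\langle\zeta,z'-x\rangle-d(z')^2.$$
Up to an additive constant, $-\alpha J_\alpha(z')$ equals
$$H(z')-2\operatorname{Re}\langle\zeta-\zeta_a,z'-x\rangle-a\|z'-x\|^2.$$
For $\|z'-x\|\le2s$ this differs from $H(z')$ by at most $8M^2\tau^2$. Therefore
$$\tau^2\theta^2=H(z)\le H(u)+16M^2\tau^2\le\tau^2\Theta(s)^2+16M^2\tau^2,$$
where we used $H(u)\le2\tau\Theta(s)d(u)-d(u)^2$. This proves (3.5).

Next let $0<s=\|z-x\|\le1/32$ and $\beta=d(z)^2/s^2\ge1$. Then $\|G(z)-G(x)\|_\beta\le\sqrt2s$. Lemma 3.1 with parameter $\beta$ gives $z=Z(\xi)$ with $\|\xi\|_\beta\le\sqrt2s$. For $|t|\le1/(6s)$, the point $z_t=Z(t\xi)$ lies in $B(x,1)$ and $d(z_t)\le2|t|d(z)$. Hence
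$$[E(z_t,x)]\le2|t|(1+\Theta(1))d(z).$$
The holomorphic function $t\mapsto E(z_t,x)$ vanishes to second order at $0$. Schwarz's lemma at $t=1$ gives
$$[E(z,x)]\le12\|z-x\|(1+\Theta(1))d(z). \tag{3.6}$$
In particular $\Theta(1/32)\le1+\frac38(1+\Theta(1))$. Five applications of (3.5) give $\Theta(1)\le\Theta(1/32)+9M$. Since $\Theta(1)$ is finite, we conclude that $\Theta(1)\le17M$.

Further applications of (3.5) give (3.3). Taking $z=x+th$ in (3.6) and letting $t\to0$ gives (3.4). □

**Lemma 3.3** *An entire function $\psi$ with values in a Hilbert space is affine if*
$$|t-s|^2\|\psi'(s)\|^2\le C\log(2+|t-s|)\,\|\psi(t)-\psi(s)\|^2\quad\text{for all }s,t\in\mathbb C.$$

*Proof* Suppose $\psi(t)=\sum a_kt^k$ is not affine. Give the integers $k\ge1$ probabilities proportional to $\|a_k\|^2e^{2k\ell}$, and let $N(\ell)=\mathbb Ek$. Then $N'=2\mathbb E(k-N)^2$, and $N>3/2$ for large $\ell$. Averaging the hypothesis over $|s|=e^\ell$ with $t=e^{i\vartheta}s$ gives, for $\ell\ge1$,
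$$|1-e^{i\vartheta}|^2\,\mathbb Ek^2\le3C\ell\,\mathbb E|1-e^{ik\vartheta}|^2.$$
Let $m\ge2$ be an integer nearest to $N$, and take $\vartheta=2\pi/m$. The left side is at least $16N^2/m^2\ge9$. On the right,
$$|1-e^{ik\vartheta}|\le2\pi|k-m|/m\le4\pi|k-N|/m.$$
Since $m\ge2N/3$, there is $c_0>0$ with $(1/N)'\le-c_0/\ell$ for all large $\ell$. This contradicts $1/N>0$. □

**Theorem 3.4** *Let $X$ and $Y$ be complex, and let $F$ be holomorphic near an interior point $x_*$ of $D(F)$. The following are equivalent.*

1. *For some $\nu\in[1,2]$, the uniform bound of order $\nu$ holds on a ball about $x_*$.*
2. *The uniform bounds of all orders $\nu\in(0,2]$ hold on a ball about $x_*$.*
3. *Assumption 1.2 holds on a ball about $x_*$.*

*In this case, for each $c>1$ there is $\rho>0$ such that all conclusions of Theorem 2.3 hold for all $\hat x$ and $x_0$ sufficiently near $x_*$.*

*Proof* Assume statement 3, and choose $\rho$ so small that Assumption 1.2 holds on $B(x_*,3\rho)$ and $K\rho\le\eta$. Then (2.4) holds for all $\hat x,x_0\in B(x_*,\eta\rho/2)$. Theorem 2.3 gives statement 2 and the final assertion. Statement 2 implies statement 1, so it remains to derive statement 3 from statement 1.

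*Step 1: reduction to a curvature bound.* Choose $R$ such that the uniform bound holds and $F''$ is bounded on $B(x_*,R)$. We use the rescaling
$$\tilde F(u)=L\bar\alpha^{-1/2}\big(F(\bar x+u/L)-F(\bar x)\big). \tag{3.7}$$
It preserves (1.6) with the same $M$, the new source element being $L\bar\alpha^{\nu/2}\omega$. The curvature becomes $\tilde\kappa(u,\beta)=\kappa(\bar x+u/L,\bar\alpha\beta)/L$.

Suppose $\kappa\le L$ on $B(x_*,R/2)\times(0,\infty)$, where we may take $L\ge4/R$. By (3.2) and rescaling,
$$|E(z,x)|_{x,\alpha}\le6L\|G(z)-G(x)\|_\alpha^2$$
for $x,z\in B(x_*,R/4)$ and all $\alpha>0$. Choosing $\sqrt\alpha=\|F(z)-F(x)\|/\|z-x\|$ in (2.1) gives (1.5) with $K=12L$. If $F(z)=F(x)$, we instead let $\alpha\to0$ and take a weak limit of the vectors $k$.

We therefore suppose that $\kappa$ is unbounded on $B(x_*,R/2)\times(0,\infty)$ and seek a contradiction.

*Step 2: rescaling.* The numbers
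$$S_n=\sup\{(R-\|x-x_*\|)\kappa(x,\alpha):\ x\in B(x_*,R),\ \alpha\ge1/n\}$$
are finite, because $\kappa(x,\alpha)\le\|F''(x)\|/\sqrt\alpha$, and they tend to infinity. Choose $(\bar x_n,\bar\alpha_n)$ attaining at least $S_n/2$. Let $F_n$ be given by (3.7) with $L=4\kappa(\bar x_n,\bar\alpha_n)$.

The ball about $\bar x_n$ of radius $(R-\|\bar x_n-x_*\|)/2$ becomes a ball $B(0,R_n)$ with $R_n\ge S_n$. On this ball $F_n$ satisfies the uniform bound, and its curvature is at most $1$ for all parameters $\beta\ge1$. Its curvature at $(0,1)$ equals $1/4$.

Put $\sigma_n=\sqrt{R_n/2}$. For large $n$, Lemmas 3.1 and 3.2 apply to $F_n$ at every point of $B(0,R_n/2)$, with any $\alpha\ge1$ and with $\sigma=\sigma_n$.

*Step 3: the limiting graph.* From now on, limits are taken along a fixed free ultrafilter. Let $\mathbf X$ be the space of bounded sequences in $X$, modulo those with $\lim\|x_n\|=0$, with inner product $\lim\langle x_n,x_n'\rangle$. Define $\mathbf Y$ likewise. These are Hilbert spaces [7].

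Let $\Gamma\subset\mathbf X\times\mathbf Y$ be the set of classes of bounded sequences $P=(x_n,F_n(x_n))$. For such a sequence let $T_P$ be the set of classes of bounded sequences $(h_n,F_n'(x_n)h_n)$. This subspace is closed, since it is the range of the projection induced by the orthogonal projections onto the tangent spaces. If $P$ represents $(x,y)$, then the following hold.

(a) *For $(x',y')\in\Gamma$ there is $v$ with $(x'-x,v)\in T_P$ and*
$$\|v\|\le C_1\sqrt{\log(2+\|x'-x\|)}\,\|(x'-x,y'-y)\|.$$

Indeed, by (2.1) write $F_n'(x_n)(x_n'-x_n)=F_n'(x_n)k_n+r_n$, where $(\sigma_n^2\|k_n\|^2+\|r_n\|^2)^{1/2}$ is bounded as in (3.3). Then $k_n\to0$, and we take $h_n=x_n'-x_n-k_n$.

(b) *For $(h,v)\in T_P$ there is a holomorphic $\chi$ on $\{t\in\mathbb C:3|t|\|h\|<1\}$ with $\chi(0)=y$ and $\chi'(0)=v$. Each point $(x+th,\chi(t))$ belongs to $\Gamma$ and has a representative $P_t$ with*
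$$(h,\chi'(t))\in T_{P_t},\qquad\|(h,\chi'(t))\|\le e^{C_1}\|(h,v)\|.$$

To see this, represent $(h,v)$ by tangent vectors $\xi_n$, so that $\|\xi_n\|_{\sigma_n^2}\to\|h\|$. Apply Lemma 3.1 at $x_n$ with parameter $\sigma_n^2$. Put $z_n(t)=Z(t\xi_n)$ and $\gamma_n=(z_n,F_n(z_n))$. By (3.1) and (3.4),
$$\sigma_n\|\gamma_n''\|_{\sigma_n^2}\le2C_1\|\xi_n\|_{\sigma_n^2}\|\gamma_n'\|_1.$$
The left side dominates both $\|\gamma_n''\|_1$ and $\sigma_n\|z_n''\|$. Gronwall's inequality along radii gives
$$\|\gamma_n'\|_1\le e^{C_1}\|\xi_n\|_1,\qquad\|z_n''\|=O(1/\sigma_n). \tag{3.8}$$
Let $\chi(t)$ be the class of $F_n(z_n(t))$. By Cauchy's estimates $\chi$ is holomorphic, and its derivatives are the classes of the derivatives. Now (3.8) gives (b).

(c) *The fibre $\{y':(x,y')\in\Gamma\}$ equals $y+\{v:(0,v)\in T_P\}$.*

For $h=0$, the function $\chi$ in (b) is entire with bounded derivative, so $\chi(t)=y+tv$. This gives one inclusion. Conversely, let $(x,y')\in\Gamma$ and fix $\beta\ge1$. By (3.2) and $|\cdot|_{x_n,1}\le\sqrt\beta\,|\cdot|_{x_n,\beta}$, the distance from $(0,y'-y)$ to $T_P$ is at most $6\|y'-y\|^2/\sqrt\beta$. Letting $\beta\to\infty$ gives the other inclusion.

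*Step 4: restriction to a complex line.* Put $A_n=F_n'(0)$. Since the curvature at $(0,1)$ is $1/4$, there are $h_n,p_n$ with $\|(h_n,A_nh_n)\|_1\le1$, $\|(A_n^*p_n,p_n)\|_1\le1$ and
$$|\langle p_n,F_n''(0)(h_n,h_n)\rangle|\ge1/8. \tag{3.9}$$
By (3.4), $\|h_n\|\ge1/(8C_1)$. We may therefore normalize $\|h_n\|=1$, keeping (3.9) and the boundedness of $A_nh_n$. Let $h$ be the class of $(h_n)$, and put $\Gamma_t=\{y:(th,y)\in\Gamma\}$.

Call $v$ a *slope* at a point of $\Gamma$ if $(h,v)\in T_P$ for some representative $P$ of that point. Applying (b) repeatedly, in steps of length at most $1/4$, shows that if $v$ is a slope at $(sh,y)$, then
$$\operatorname{dist}(y,\Gamma_t)\le C_{s,t}(1+\|v\|), \tag{3.10}$$
with $C_{s,t}$ independent of $y$ and $v$. Starting at the origin, we see that every $\Gamma_t$ is nonempty. By (c), it is a translate of a closed subspace $V_t$.

We claim that $V_t$ does not depend on $t$. Fix $y\in\Gamma_s$, $u\in V_s$, $N>0$ and $y'\in\Gamma_{s+N}$. For $\lambda>0$, property (a) gives a slope at $(sh,y+\lambda u)$ of norm at most
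$$C_1N^{-1}\sqrt{\log(2+N)}\,(N+\|y'-y\|+\lambda\|u\|).$$
Insert this in (3.10), divide by $\lambda$ and let $\lambda\to\infty$. We obtain
$$\operatorname{dist}(u,V_t)\le C_{s,t}C_1N^{-1}\sqrt{\log(2+N)}\,\|u\|.$$
Letting $N\to\infty$ gives $V_s\subseteq V_t$. Since $s$ and $t$ are arbitrary, the claim follows.

*Step 5: the contradiction.* Write $\Gamma_t=\phi(t)+V$ with $\phi(t)\perp V$. By (a), a slope exists at each point $(sh,\phi(s))$. By (b), $\phi$ is locally the projection onto $V^\perp$ of a holomorphic function. So $\phi$ is entire, and $\phi'(s)$ is the projection of any slope at $(sh,\phi(s))$. Property (a) now shows that $\psi(t)=(t,\phi(t))$ satisfies the hypothesis of Lemma 3.3. Hence $\phi''=0$.

Take $z_n$ and $\chi$ from (b), with $P$ the zero sequence and $\xi_n=(h_n,A_nh_n)$. Then $\chi''(0)\in V$, so $(0,\chi''(0))\in T_P$ by (c). The class of $(-A_n^*p_n,p_n)$ is orthogonal to $T_P$. Therefore
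$$\lim\big(\langle p_n,F_n''(0)(h_n,h_n)\rangle+\langle A_n^*p_n,z_n''(0)\rangle\big)=0.$$
The second term tends to zero by (3.8). This contradicts (3.9). □

## 4 Examples

The first example shows that the threshold $\nu=1$ in Theorem 3.4 is exact.

**Example 4.1** Given $0<\nu<1$, choose an integer $m\ge2$ with $\mu:=1-1/m>\nu$. Let $X=Y=\mathbb C\times\ell^2$, $\lambda=(\lambda_k)_{k\ge0}$ with $\lambda_k=2^{-k}$, and $\Lambda=\operatorname{diag}(\lambda_k^m)$. Define
$$F(t,u)=(t^{m+1},\ \Lambda u+t^m\lambda),\qquad|t|\le1.$$
We show that $F$ is injective and satisfies the uniform bound of order $\nu$, although Assumption 1.2 fails on every ball about $0$. The constants $C$ depend only on $m$ and $\nu$.

Take distinct points $x=(t,u)$ and $z=(t',u')$, and put $e=z-x=(\tau,h)$. Define $s$ by $\|F(z)-F(x)\|=s^m\|e\|$. Then $s\le C$, since $F$ is Lipschitz. With $c_j=t'^j-t^j$, we have
$$|c_{m+1}|\le s^m\|e\|,\qquad|c_m|\lambda_k\le(s^m+\lambda_k^m)\|e\|\quad(k\ge0).$$
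Choosing $\lambda_k$ comparable to $s$, or letting $k\to\infty$ if $s=0$, gives $|c_m|\le Cs^{m-1}\|e\|$. Put $r=\max(|t|,|t'|)$. Then
$$r^{m-1}|\tau|\le Cs^{m-1}\|e\|. \tag{4.1}$$
This is immediate if $r\le s$. Otherwise it follows from $t^m\tau=c_{m+1}-t'c_m$ and $t'^m\tau=c_{m+1}-tc_m$. If $s=0$, then (4.1) forces $\tau=0$ and hence $h=0$. So $F$ is injective.

Let $A=F'(x)$ and $\sigma>0$. By (2.1),
$$|(0,\lambda)|^2_{x,\sigma^2}\le\sum_k\frac{\lambda_k^2}{\sigma^2+\lambda_k^{2m}}\le C\sigma^{-2\mu}.$$
Also $|(t,0)|_{x,\sigma^2}\le C\sigma^{-\mu}$. For $|t|^m\le\sigma$ this follows from the bound $|t|/\sigma$, and otherwise from $(m+1)(t,0)=t^{1-m}A(1,0)-m(0,\lambda)$. Now
$$Ae=(m+1)t^{m-1}\tau\,(t,0)+(mt^{m-1}\tau-c_m)(0,\lambda)+(0,\Lambda h+c_m\lambda).$$
Let $P_\sigma$ be the spectral projection of $(A^*A)^{1/2}$ for $[\sigma,\infty)$. The last identity and (4.1) give, for $\sigma\ge s^m$,
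$$\|P_\sigma e\|\le\sqrt2\,|Ae|_{x,\sigma^2}\le C\|e\|(s^m/\sigma)^\mu.$$
Since $\nu<\mu$,
$$\|(A^*A)^{\nu/2}e\|^2=2\nu\int_0^\infty\sigma^{2\nu-1}\|P_\sigma e\|^2\,d\sigma\le C\|e\|^{2-2\nu}\|F(z)-F(x)\|^{2\nu}.$$
Take $x=\hat x$, $z=x_\alpha$ and $d=\|G(z)-G(x)\|_\alpha$. Minimality and (1.4) give
$$d^2\le2|\langle x_0-\hat x,e\rangle|\le C\|\omega\|\alpha^{\nu/2}d, \tag{4.2}$$
which proves (1.6).

Finally take $x=0$ and $z=(t,u)$, where $t=2^{-j}$, $u_k=-t^m\lambda_k^{1-m}$ for $k\le j$, and $u_k=0$ for $k>j$. Then $\|z\|\le Ct$ and $\|F(z)\|\le Ct^{m+1}$. The first component of $E(z,0)$ is $t^{m+1}$, while every vector in the range of $F'(0)$ has first component zero. So (1.5) would give $t^{m+1}\le CKt^{m+2}$, which is false for large $j$.

The second example shows that real analyticity does not suffice.

**Example 4.2** Let $X=Y=\mathbb R$ and $F(x)=x^3$. Since $x^2+xz+z^2\ge3x^2/4$, we have $|F'(x)(z-x)|\le4|F(z)-F(x)|$. As in (4.2), the uniform bound of order $1$ holds with $M=8$. At $x=0$, however, (1.5) would require $|z|^3\le K|z|^4$ for all small $z$.

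The last example uses Theorem 3.4 to exclude error bounds without computing any minimizer.

**Example 4.3** Let $F(x)(s)=\int_0^sx(s-t)x(t)\,dt$ be the autoconvolution operator on complex $L^2(0,1)$. It is holomorphic and weakly continuous, and every $F'(x)$ is compact. The functions $h_n(s)=e^{ins}$ and $p_n(s)=se^{ins}$ tend weakly to zero, and $E(x+\varepsilon h_n,x)=\varepsilon^2p_n$.

Insert $p=p_n$ and $z=x+\varepsilon h_n$ in (2.2) and let $n\to\infty$. This gives $1\le K\varepsilon$ for all small $\varepsilon>0$, so Assumption 1.2 fails on every ball. By Theorem 3.4, no uniform bound of order $\nu\in[1,2]$ holds on any ball.
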